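# Two-Sample Testing for Inhomogeneous Random Graphs Against Every Label-Invariant Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for comparing two populations of inhomogeneous Erdős–Rényi (IER) graphs have been found one norm at a time. We treat all alternatives that do not depend on how the vertices are numbered. For every difference $\Delta$ of edge-probability matrices, with arbitrary signs and at any sparsity, we give an explicit formula for the number of graphs needed to detect an unknown relabelling of $\Delta$. The formula is correct to within one factor $\log n$, and both ends of this range occur. We also give a single test, built from six kinds of edge and degree statistics, that runs in linear time, is valid in finite samples, and uses no knowledge of the alternative or the sparsity. On no label-invariant alternative can a polynomial statistic of degree $k$ save more than a factor $O(k\log n)$ in sample size over this test. This determines the low-degree sample complexity of every label-invariant norm up to logarithms. With unlimited computation, a test can save a factor $n^{1/2}$, and not knowing $\Delta$ can cost a factor $n^{1/3}$. Both exponents are exact in the worst case. The main tool is a moment inequality for the overlap of a matrix with a random relabelling of itself.

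## 1 Introduction

Two groups of networks on the same vertices can differ in many ways. A few connections may change, a hub may rewire, or a community may strengthen while another weakens. Minimax theory handles this variety by fixing a norm and asking how many graphs are needed to detect every difference of a given size. An analyst rarely knows which norm suits the data.

Ghoshdastidar et al. (2020) studied the Frobenius and spectral norms in the IER model. Chatterjee et al. (2023) and Dan (2026) settled the entrywise $L_r$ norms, for which order $n^{\lambda(r)}/\epsilon^2$ graphs are needed, with $\lambda(r)=\max\{4/r-1,2/r\}$. Here $n$ is the number of vertices and $\epsilon$ is the separation. Dan's test divides the alternatives between two statistics. As that paper points out, the argument makes no use of graph structure, which entrywise norms cannot see. Two questions remain. Which features of a difference between networks make it detectable? And can one short list of statistics cover every norm?

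We answer both for alternatives that are unchanged when the vertices are relabelled. Eight explicit quantities determine how hard any given difference is to detect. Six of them can be tested in linear time without knowing the difference, and the other two require a search over vertex subsets. No polynomial statistic of polylogarithmic degree does essentially better than the first six. This covers counts of triangles, cycles and other small subgraphs, and traces of matrix powers. Table 1 lists the resulting rates.

**Table 1.** Graphs needed per group, up to logarithmic factors, when edge probabilities are at most $\rho$. The quantities $\kappa,\kappa_1,w$ are defined in Section 2. Entries in the last four rows are to be multiplied by $\rho/\epsilon^2$.

| Alternative | Known before | All tests | Linear time, and low degree |
|---|---|---|---|
| Relabellings of any one $\Delta$ | special patterns | $\rho/\kappa(\Delta)$ | $\rho/\kappa_1(\Delta)$ |
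| Any label-invariant norm | no general rate | from $w^2/\sqrt n$ to $w^2$ | $w^2$ |
| Edge-symmetric or unitarily invariant norm | special norms | $w^2$ | $w^2$ |
| Operator norm $\ell_{r'}\to\ell_r$ | special $r$ | $n^{\max\{4/r-1,\,1/r\}}$ | $n^{\lambda(r)}$ |
| Entrywise $L_r$ norm | $\rho=1$ | $n^{\lambda(r)}$ | $n^{\lambda(r)}$ |

The tests are assembled from known devices. The main new ingredient is the lower bound, which shows that the list of quantities is complete. Section 2 states the results, Section 3 gives the tests and reduces the lower bounds to one inequality, Section 4 works out examples, and Section 5 discusses related work and limitations.

## 2 Setting and main results

Let $n\ge4$ and $0<\rho\le1$. Let $\mathcal P_n(\rho)$ consist of the symmetric $n\times n$ matrices with zero diagonal and entries in $[0,\rho]$. The data are independent graphs $G_1,\dots,G_m\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$ on aligned vertices, with $P,Q\in\mathcal P_n(\rho)$. In $\mathrm{IER}(P)$, the edges are independent and $\{i,j\}$ is present with probability $P_{ij}$.

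A *pattern* is a symmetric matrix with zero diagonal. It is *feasible* if it is nonzero and its entries lie in $[-\rho,\rho]$. For a class $\mathcal A$ of feasible patterns, the risk of a test $\phi$ is

$$
R(\phi,\mathcal A)=\sup_{P=Q}\mathbb P_{P,Q}(\phi=1)+\sup_{P-Q\in\mathcal A}\mathbb P_{P,Q}(\phi=0).
$$

Fix $\beta\in(0,1)$, and let $m^*(\mathcal A)$ be the least $m\ge2$ at which some test has risk at most $\beta$. Constants $c,C>0$ depend only on $\beta$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

For a permutation $\sigma$, put $\Delta^\sigma_{ij}=\Delta_{\sigma(i)\sigma(j)}$. A class or a norm is *label-invariant* if all these maps preserve it. We write $m^*(\Delta)$ for the sample complexity of the class of relabellings of $\Delta$. Averaging over relabellings shows that $m^*(\Delta)$ is also what the best label-invariant randomized test needs against $\Delta$ itself.

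Let $d=\Delta\mathbf 1$ be the vector of differences in expected degree. Define

$$
\kappa_1(\Delta)=\max\Big\{\frac{(\mathbf 1^\top d)^2}{n^2},\ \frac{\|d\|_2^2}{n^{3/2}},\ \max_i\frac{d_i^2}{n},\ \frac{\|\Delta\|_F^2}{n},\ \max_i\frac{\sum_j\Delta_{ij}^2}{\sqrt n},\ \max_{i,j}\Delta_{ij}^2\Big\}.\tag{1}
$$

Write $M_S$ for the principal submatrix of $M$ on a nonempty vertex set $S$. For an integer $k\ge1$, define

$$
\kappa_k(\Delta)=\max\Big\{\kappa_1(\Delta),\ \max_{|S|\le k}\frac{\|\Delta_S\|_F^2}{|S|},\ \max_{|S|\le k}\frac{\|(\Delta^2)_S\|_F}{\sqrt{n|S|}}\Big\},\qquad \kappa=\kappa_n.\tag{2}
$$

Here $\Delta^2$ is the matrix square. The two definitions agree at $k=1$, and $\kappa_k=\kappa$ for $k\ge n$. Appendix A shows that

$$
\kappa_k\le\min\{k,\sqrt n\}\,\kappa_1,\qquad \kappa_{k'}\le 2(k'/k)\,\kappa_k\quad(k'\ge k).\tag{3}
$$

**Theorem 1.** *Every feasible pattern $\Delta$ satisfies*

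$$
\frac{c\rho}{\kappa(\Delta)}\le m^*(\Delta)\le 2+\frac{C\rho\log n}{\kappa(\Delta)}.
$$

Informally, a difference can show itself in only eight ways. It can change the total edge count, the degree sequence, or one degree. It can be large over the whole graph, at one vertex, or on one edge. It can be concentrated inside a set of vertices. Finally, a set of vertices can change their connections in a correlated way, which is what $\Delta^2$ measures. The factor $\log n$ is needed when $\Delta$ is a single edge, and is absent when $\Delta$ is constant off the diagonal (Appendix B).

The next result accounts for computation. Let $P_0$ have off-diagonal entries $\rho/2$, and let $\mathbb E_0$ refer to $P=Q=P_0$. Let $\mathbb E_\Delta$ refer to the random alternative $P=P_0+\Delta^\sigma/2$, $Q=P_0-\Delta^\sigma/2$, with $\sigma$ uniform.

**Theorem 2.** *Let $m\ge2$.*

*(a) There is a test $\phi_1$, depending only on $n,m,\beta$ and computable in time $O(mn^2)$, with risk at most $\beta$ against the class of all feasible $\Delta$ such that $m\ge C\rho\log n/\kappa_1(\Delta)$.*

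*(b) For every $k$ and every feasible $\Delta$, a test computable in time $O(mn^2)+n^{O(k)}$ has risk at most $\beta$ against the relabellings of $\Delta$ when $m\ge C\rho\log n/\kappa_k(\Delta)$.*

*(c) There is an absolute constant $c_0>0$ with the following property. If $\Delta$ is feasible, $0<\gamma\le1$ and $m\le c_0\gamma^2\rho/\kappa_k(\Delta)$, then every polynomial $f$ of degree at most $k$ in the observed edge indicators satisfies*

$$
|\mathbb E_\Delta f-\mathbb E_0f|\le\gamma\sqrt{\operatorname{Var}_0f}.\tag{4}
$$

Inequality (4) is the standard criterion for the failure of low-degree statistics (Hopkins, 2018; Kunisky et al., 2019). Our statements about polynomials are meant in this sense. Since $\kappa_k\le k\kappa_1$, a polynomial of degree $k$ saves at most a factor $Ck\log n$ over $\phi_1$, even if it is designed for $\Delta$.

**Corollary 3.** *Let $\|\cdot\|$ be any label-invariant norm on patterns. Put*

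$$
w=\max\{\|\Delta\|:\kappa_1(\Delta)\le1\},\qquad m_0=\rho w^2/\epsilon^2,
$$

*where $0<\epsilon\le\rho w$, and let $\mathcal A_\epsilon$ be the class of feasible patterns of norm at least $\epsilon$. If $m\ge Cm_0\log n$, then $R(\phi_1,\mathcal A_\epsilon)\le\beta$. Conversely, there is a $\Delta\in\mathcal A_\epsilon$ for which (4) holds whenever $m\le c_0\gamma^2m_0/k$.*

*Proof.* Every $\Delta\in\mathcal A_\epsilon$ has $\kappa_1(\Delta)\ge\epsilon^2/w^2$, so Theorem 2(a) applies. For the converse, multiply a maximizer in the definition of $w$ by $\epsilon/w$. The result is feasible by the last term of (1), and it has $\kappa_k\le k\epsilon^2/w^2$. ∎

By (3) and Theorem 1, no test of any kind saves more than a factor $C\sqrt n\log n$ over $\phi_1$ on a label-invariant class. A clique on $\lceil\sqrt n\rceil$ vertices has $\kappa\asymp\sqrt n\,\kappa_1$, so the exponent $1/2$ is attained. No single test can collect all these savings.

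**Theorem 4.** *Let $m\ge2$. There is a test, depending only on $n,m,\beta$, with risk at most $\beta$ against the class of all feasible $\Delta$ such that $m\ge Cn^{1/3}\rho\log n/\kappa(\Delta)$. If $m\rho\ge1$, then every test has risk greater than $\beta$ against the class of feasible $\Delta$ such that $m\ge cn^{1/3}\rho/\kappa(\Delta)$.*

Knowing the pattern is therefore worth up to a factor $n^{1/3}$ to an unrestricted test, but only logarithmic factors to a low-degree one. Theorems 1 and 2 are proved in Section 3 and Appendix A, and Theorem 4 in Appendix B.

## 3 The test and why it works

### 3.1 The self-normalized statistic

We use one statistic for each positive semidefinite quadratic form $q$ on $\mathbb R^{n\times n}$. Identify a pattern $\Delta$ with its vector $h$ of entries above the diagonal. Then $q(\Delta)=h^\top Bh$, where $B$ is positive semidefinite. The Frobenius and operator norms of $B$ are at most twice those of the matrix of $q$.

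Let $D_t=G_t-H_t$, viewed as a vector indexed by edges. Put $K=\lfloor m/2\rfloor$, $Y=K^{-1}\sum_{t\le K}D_t$ and $a=BY$, and define

$$
T_q=\frac{\sum_{t=K+1}^{2K}\sum_ea_eD_{t,e}}{\big(\sum_{t=K+1}^{2K}\sum_ea_e^2D_{t,e}^2\big)^{1/2}},
$$

with $0/0=0$. The first half of the data chooses a direction, and the second half tests it. This is the cross U-statistic idea of Kim and Ramdas (2024), normalized edge by edge.

Call $q$ an *$s$-form* if its matrix has Frobenius norm at most $s^{-1/2}$ and operator norm at most $s^{-1}$.

**Lemma 1.** *For $s=1,\dots,n$, let $\mathcal Q_s$ be a set of at most $n^{5s}$ $s$-forms, and put $\ell_s=\log(2n^{6s}/\beta)$. Reject if $T_q\ge\sqrt{2\ell_s}$ for some $s$ and some $q\in\mathcal Q_s$. This test has type I error at most $\beta/2$ for every $P=Q$. Its type II error is at most $\beta/2$ whenever one of the forms satisfies*

$$
q(P-Q)\ge\tau:=C\rho\log n/m .
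$$

*Proof.* Under the null, the $D_{t,e}$ are independent and symmetric. Given the first half of the data and all the $|D_{t,e}|$, the statistic is a Rademacher sum whose squared coefficients add up to at most one. Hoeffding's inequality gives $\mathbb P(T_q\ge\sqrt{2\ell_s})\le e^{-\ell_s}$. A union bound gives level at most $(\beta/2)\sum_sn^{-s}\le\beta/2$.

Now fix $q\in\mathcal Q_s$ with $x=q(P-Q)\ge\tau$. Put $v=2\rho/K\le6\rho/m$ and $b=8/\beta$. Since $\mathbb ED_{t,e}^2\le2\rho$, we have $\operatorname{Cov}(Y)\preceq vI$. Also $\|Bh\|_2^2\le2x/s$ and $\|B\|_F^2\le4/s$. By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/b$:

$$
\langle a,h\rangle\ge x-\sqrt{2bvx/s},\qquad \|a\|_2^2\le b(2x+4v)/s,
$$

$$
\text{numerator of }T_q\ge K\big(\langle a,h\rangle-\sqrt{bv}\,\|a\|_2\big),\qquad \text{denominator of }T_q\le K\sqrt{bv}\,\|a\|_2 .
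$$

The last two are obtained conditionally on $a$. For large $C$ we have $x\ge8bv$, so the first two give $\langle a,h\rangle\ge x/2$ and $\|a\|_2^2\le4bx/s$. Moreover $x/v\ge(C/6)\log n$. Hence, when all four hold and $C$ is large, the numerator is positive and

$$
T_q\ge\frac1{4b}\sqrt{\frac{sx}{v}}-1\ge\sqrt{2\ell_s}.\qquad∎
$$

### 3.2 Splitting the alternatives among the forms

> **The test $\phi_1$.** Apply Lemma 1 with no forms for $s\ge2$, and with $\mathcal Q_1$ consisting of the following forms in $X$:
>
> 1. $n^{-2}(\sum_{i,j}X_{ij})^2$, $\ n^{-3/2}\sum_i(\sum_jX_{ij})^2$ and $n^{-1}\sum_{i,j}X_{ij}^2$;
> 2. $n^{-1}(\sum_jX_{ij})^2$ and $n^{-1/2}\sum_jX_{ij}^2$, for each vertex $i$;
> 3. $X_{ij}^2$, for each pair $i<j$.

Each of these forms is an orthogonal projection divided by the square root of its rank, so it is a $1$-form. Their maximum at $X=\Delta$ is $\kappa_1(\Delta)$. The sums over $t$ take time $O(mn^2)$. After that, each statistic takes time proportional to the number of edges in its form, which is $O(n^2)$ in total. This proves Theorem 2(a).

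For Theorem 2(b), suppose that $\kappa_k(\Delta)>\kappa_1(\Delta)$, and let $S$, of size $s$, attain the maximum in (2). If the middle term attains it, let $U$ be $\Delta_S$, padded with zeros and scaled to unit Frobenius norm. Otherwise, define the positive semidefinite matrix $W$ from $(\Delta^2)_S$ in the same way. Use, respectively, the form

$$
\langle U,X\rangle^2/s\qquad\text{or}\qquad \operatorname{tr}(X^\top WX)/\sqrt{ns}.\tag{5}
$$

The first has rank one and norm $1/s$. The second has matrix $W\otimes I/\sqrt{ns}$, with Frobenius norm $s^{-1/2}$ and operator norm at most $(ns)^{-1/2}\le1/s$. Thus both are $s$-forms, and the chosen one equals $\kappa_k(\Delta)$ at $X=\Delta$. It has at most $n^s$ relabellings. Taking these as $\mathcal Q_s$ proves Theorem 2(b), and the case $k=n$ gives the upper bound in Theorem 1.

The second form in (5) cannot be dropped. Let $\Delta=\delta(uv^\top+vu^\top)$, where $u$ and $v$ are balanced sign vectors on disjoint sets of about $\sqrt n$ and $n/2$ vertices. The last term of (2) is then of order $\delta^2n^{3/4}$, while the other seven quantities are $O(\delta^2\sqrt n)$.

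### 3.3 Why no test can do better

The lower bounds rest on the following inequality, proved in Appendix A.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every pattern $\Delta$, every integer $k\ge1$ and a uniform permutation $\sigma$,*

$$
\Big(\mathbb E\Big|\sum_{i,j}\Delta_{ij}\Delta_{\sigma(i)\sigma(j)}\Big|^k\Big)^{1/k}\le C_0\,k\,\kappa_k(\Delta).
$$

To deduce Theorem 2(c), standardize each observed edge indicator to have mean zero and variance one under $\mathbb E_0$. Products of distinct standardized indicators form an orthonormal basis. Given $\sigma$, the standardized indicators are independent. Their mean vector $\theta$ has entries $\pm\Delta^\sigma_e/\sqrt{\rho(2-\rho)}$, with the sign determined by the group. Let $\theta'$ be an independent copy of $\theta$. Expanding $f$ in the basis and applying Cauchy–Schwarz gives

$$
\frac{(\mathbb E_\Delta f-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{1\le|T|\le k}\Big(\mathbb E\prod_{\iota\in T}\theta_\iota\Big)^2\le\sum_{j=1}^k\frac{\|\mathbb E\theta^{\otimes j}\|_2^2}{j!}=\sum_{j=1}^k\frac{\mathbb E\langle\theta,\theta'\rangle^j}{j!}.
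$$

The variable $\langle\theta,\theta'\rangle$ has the law of $m\langle\Delta,\Delta^\sigma\rangle/\{\rho(2-\rho)\}$. By Theorem 5 and $j!\ge(j/e)^j$, the last sum is at most $\sum_{j\ge1}(eC_0m\kappa_k/\rho)^j$. This is at most $\gamma^2$ if $c_0=1/(2eC_0)$, which proves (4).

Every test is a polynomial of some finite degree with variance at most $1/4$, and $\kappa_k\le\kappa$ for all $k$. Take $\gamma=1-\beta$. Every test then has risk at least $1-\gamma/2>\beta$ when $m\le c_0\gamma^2\rho/\kappa(\Delta)$. This completes the proof of Theorem 1.

## 4 Examples

The proofs for this section are in Appendix B.

### 4.1 Norms for which computation costs nothing

Call a norm *edge-symmetric* if it is unchanged by arbitrary permutations and sign changes of the entries above the diagonal. Entrywise $L_r$, Orlicz and Lorentz norms are examples. Unitarily invariant norms include the Schatten and Ky Fan norms.

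**Proposition 6.** *For every edge-symmetric or unitarily invariant norm and every $0<\epsilon\le\rho w/16$,*

$$
cm_0\le m^*(\mathcal A_\epsilon)\le Cm_0\log n .
$$

Thus $\phi_1$ is within a factor $C\log n$ of the best of all tests, for all these norms at once.

### 4.2 Operator norms

For $1\le r\le\infty$ and $1/r+1/r'=1$, let

$$
\|\Delta\|_{r'\to r}=\max\{u^\top\Delta v:\|u\|_{r'}\le1,\ \|v\|_{r'}\le1\}.
$$

This is equivalent to the cut norm at $r=1$, and it is the spectral norm at $r=2$.

**Proposition 7.** *This norm has $w^2\asymp n^{\lambda(r)}$. With $\lambda_{\rm op}(r)=\max\{4/r-1,1/r\}$ and $0<\epsilon\le\rho n^{\lambda_{\rm op}(r)/2}$,*

$$
c\,\frac{\rho n^{\lambda_{\rm op}(r)}}{\epsilon^2}\le m^*(\mathcal A_\epsilon)\le C\,\frac{\rho n^{\lambda_{\rm op}(r)}\log^5n}{\epsilon^2}.
$$

The low-degree rate equals the entrywise $L_r$ rate. The unrestricted rate is polynomially smaller exactly when $2<r<\infty$, and it changes form at $r=3$.

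### 4.3 Planted subgraphs

Let $\Gamma$ be a graph on the $n$ vertices, identified with its adjacency matrix. Suppose it has $e(\Gamma)\ge1$ edges and maximum degree $d_{\max}$. Let $\mu$ be the largest ratio of edges to vertices among its subgraphs.

**Proposition 8.** *We have $\kappa(\Gamma)\asymp\max\{e(\Gamma)^2/n^2,\ d_{\max}^2/n,\ \mu\}$. Suppose that one graph is observed, and that $G(n,q)$ is tested against the model in which the edges of a uniformly random copy of $\Gamma$ have probability $p$. If $\chi^2=(p-q)^2/\{q(1-q)\}$ satisfies $\chi^2\kappa(\Gamma)\to0$, then the smallest possible sum of the two errors tends to one.*

Up to a factor $\log n$, this is the barrier identified by Elimelech and Huleihel (2025). They establish it for fixed $p$ and $q$, and for many but not all $\Gamma$ when $\chi^2\to0$. Proposition 8 gives the lower bound for every $\Gamma$.

## 5 Related work and limitations

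The two-sample problem with a sparsity bound is due to Ghoshdastidar et al. (2020), whose Frobenius test also splits the sample and normalizes by the data. Balancing several statistics so that they have equal sample cost is the device used by Dan (2026). The two statistics of that paper meet at about $n/2$ changed edges. The six terms of (1) all meet at one arrangement of that many edges, the clique on $\sqrt n$ vertices.

Addario-Berry et al. (2010) used overlaps to study general combinatorial testing problems. Elimelech and Huleihel (2025) and Choi et al. (2026) consider a constant positive shift on a hidden subgraph. Yu et al. (2024) showed that star counts are optimal among constant-degree polynomials for subgraphs planted in a dense random graph. Bangachev and Bresler (2025) asked whether a short list of statistics also suffices for signed patterns observed in a single graph. They proved this for several families of block models, at degrees $o(\log n/\log\log n)$. Theorem 2 gives such a list for all signed patterns and tracks every degree, but it uses two graphs per group, so it does not decide their conjecture. Scans of quadratic statistics appear in Cai and Wu (2020), and searches over small subsets in Ding et al. (2024).

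For independent labels, the U-statistic inequality of Giné et al. (2000) gives the analogue of Theorem 5 with $k^2\kappa_1$ in place of $k\kappa_k$. That bound grows too fast in $k$ to control the exponential moment behind Theorem 1. Zou et al. (2026) prove decoupling, Hanson–Wright and Bennett inequalities for doubly indexed permutation statistics. Our proof borrows the separation of the $k$ largest terms from Montgomery-Smith (1990), and a coupling of the kind used by Filmus et al. (2024).

**Limitations.** We assume independent edges, aligned vertices and $m\ge2$. The risk is a worst case over backgrounds bounded by $\rho$, and a particular background may be easier. Theorem 2(c) concerns polynomials. It is evidence about running time rather than a proof, and the general implication has counterexamples (Buhai et al., 2025). The lower bounds on the risk in Theorems 1 and 4 and in Section 4 apply to all tests. For an arbitrary label-invariant class, Theorems 1 and 4 determine the unrestricted sample complexity only to within a factor $Cn^{1/3}\log n$. We have not optimized constants or run simulations.

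## 6 Conclusion

The number of graphs needed to detect any relabelled difference between two IER populations is $\rho/\kappa(\Delta)$, up to one logarithm. Limiting the search in $\kappa$ to sets of $k$ vertices gives both an algorithm with search time $n^{O(k)}$ and a lower bound for polynomials of degree $k$. At $k=1$ the algorithm no longer depends on the difference. Among low-degree methods, one linear-time test is therefore nearly optimal for every label-invariant norm.

## A Proof of Theorem 5

**Proof of (3).** We have

$$
\|\Delta_S\|_F^2\le\kappa_1\min\{|S|^2,|S|\sqrt n\},\qquad \|(\Delta^2)_S\|_F\le\operatorname{tr}(\Delta^2)_S\le\kappa_1\min\{|S|\sqrt n,n\}.
$$

The second bound gives

$$
\|(\Delta^2)_S\|_F/\sqrt{n|S|}\le\kappa_1\min\{|S|^{1/2},n^{1/4}\}.\tag{6}
$$

This proves the first part of (3), and the second part for $k=1$. Now let $|S|>k\ge2$. A uniform $k$-subset $T$ of $S$ retains each entry of $M_S$ with probability at least $k^2/(2|S|^2)$. Hence $\|M_S\|_F^2/|S|\le(2|S|/k)\max_T\|M_T\|_F^2/k$. Apply this with $M=\Delta$ and $M=\Delta^2$.

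**Tools.** For a random element $X$ of a normed space, write $\|X\|_{\mathcal L^p}=(\mathbb E\|X\|^p)^{1/p}$. The $\varepsilon_j$ are independent uniform signs. Besides symmetrization and the inequalities of Hoeffding and Bernstein, we use two published results.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
\mathbb E\sup_{t\in T}\Big|\sum_j\varepsilon_j\psi(t_j)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_j\varepsilon_jt_j\Big|
$$

for bounded $T$ and $1$-Lipschitz $\psi$ with $\psi(0)=0$.

The second result is Talagrand's inequality, in the form of Klein and Rio (2005, Theorem 1.1). Let $\xi_j$ be independent and $Z=\sup_g|\sum_jg_j(\xi_j)|$, where $g$ ranges over a countable class with $\mathbb Eg_j(\xi_j)=0$ and $|g_j|\le\lambda$. With $V=\sup_g\sum_j\mathbb Eg_j(\xi_j)^2$,

$$
\mathbb P(Z\ge\mathbb EZ+t)\le\exp\{-t^2/(2V+4\lambda\mathbb EZ+3\lambda t)\}.
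$$

Integrating this gives

$$
\|Z\|_{\mathcal L^p}\lesssim\mathbb EZ+\sqrt{pV}+p\lambda.\tag{7}
$$

**Sums along a random bijection.** In the next three lemmas, $J$ and $J'$ are sets of size $s\ge2$, and $y:J\to J'$ is a uniform bijection. The variables $\xi_j$, $j\in J$, are independent and uniform on $J'$. Given an array $(v_{jb})_{j\in J,b\in J'}$ in a normed space, put

$$
\bar v_j=\frac1s\sum_bv_{jb},\qquad \Sigma=\sum_j(v_{jy_j}-\bar v_j),\qquad V=\sup_f\frac1s\sum_{j,b}f(v_{jb})^2,
$$

where $f$ ranges over the dual unit ball. The array spans a finite-dimensional space, so this supremum and those below may be taken over a countable set.

**Lemma 2.** *For $p\ge1$, we have $\|\Sigma\|_{\mathcal L^p}\le2\|\sum_j(v_{j\xi_j}-\bar v_j)\|_{\mathcal L^p}$.*

*Proof.* For each value $b$ taken by $\xi$, choose $j$ uniformly among its preimages and set $y_j=b$. Complete $y$ to a bijection uniformly at random. The joint law of $(\xi,y)$ is invariant under permutations of $J$ and of $J'$. Hence $y$ is uniform, and $\mathbb P(\xi_j=b\mid y)$ depends only on whether $b=y_j$.

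The number of $j$ with $\xi_j=y_j$ is the number of distinct values of $\xi$. Therefore $\mathbb P(\xi_j=y_j\mid y)=1-(1-1/s)^s$, and

$$
\mathbb E[v_{j\xi_j}-\bar v_j\mid y]=\{1-(1-1/s)^{s-1}\}(v_{jy_j}-\bar v_j).
$$

The factor in braces is at least $1/2$. Jensen's inequality finishes the proof. ∎

For a real array with $|v_{jb}|\le\lambda$, Lemma 2 and Bernstein's inequality give

$$
\|\Sigma\|_{\mathcal L^p}\lesssim\sqrt{pV}+p\lambda.\tag{8}
$$

The next lemma replaces $p\lambda$ by the largest sum along a partial matching. It matters later that the matching is injective.

**Lemma 3.** *Let $p\ge2$ be an integer. Let $\Lambda$ be the maximum of $\|\sum_{j\in T}v_{jb_j}\|$ over $T\subseteq J$ with $|T|\le p$ and injections $b:T\to J'$. Then*

$$
\|\Sigma\|_{\mathcal L^p}\lesssim\mathbb E\Big\|\sum_j\varepsilon_jv_{j\xi_j}\Big\|+\sqrt{pV}+\Lambda .
$$

*Proof.* Let $\lambda=2\Lambda/p$, and let $\psi$ clip real numbers to $[-\lambda,\lambda]$. Fix $f$ and $y$. Separating positive and negative terms shows that $\sum_{j\in T}|f(v_{jy_j})|\le2\Lambda$ whenever $|T|\le p$. So fewer than $p$ terms exceed $\lambda$ in absolute value, and clipping changes $\sum_jf(v_{jy_j})$ by at most $2\Lambda$. The same bound holds for the change in its expectation. Hence

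$$
\|\Sigma\|\le4\Lambda+\sup_f\Big|\sum_j\big\{\psi(f(v_{jy_j}))-\mathbb E\psi(f(v_{jy_j}))\big\}\Big|.
$$

Apply Lemma 2 in the space of bounded functions of $f$ to replace $y$ by $\xi$. Then apply (7). The summands are bounded by $2\lambda$, and their total variance is at most $V$. By symmetrization and contraction, the expected supremum is at most $4\mathbb E\|\sum_j\varepsilon_jv_{j\xi_j}\|$. ∎

Let $\|z\|_{(k)}$ be the sum of the $k$ largest absolute coordinates of $z$, or of all of them if there are fewer than $k$. It satisfies $\|z\|_{(k)}\le\sqrt k\|z\|_2$. Its dual unit ball is the convex hull of the vectors with entries in $\{0,\pm1\}$ and at most $k$ nonzero entries.

**Lemma 4.** *For a real array, let $z=(v_{jy_j})_{j\in J}$, measured in the norm $\|\cdot\|_{(k)}$. Then $\|\Sigma\|_{\mathcal L^k}\lesssim\sqrt{kV}+\|z\|_{\mathcal L^{2k}}$.*

*Proof.* Assume $V>0$, and split the array at the absolute value $\lambda=\sqrt{V/k}$. By (8), the small entries contribute $O(\sqrt{kV})$. The large entries selected by $y$ have expected absolute sum at most $V/\lambda=\sqrt{kV}$. Their number $N$ has mean at most $V/\lambda^2=k$, so (8) gives $\|N\|_{\mathcal L^{2k}}\lesssim k$. Their absolute sum is at most $(1+N/k)\|z\|_{(k)}$. Now apply Cauchy–Schwarz. ∎

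**Removing the degrees.** Write $X=\langle\Delta,\Delta^\sigma\rangle$. By (3), scaling and monotonicity of moments, it suffices to prove $\|X\|_{\mathcal L^k}\lesssim k$ when $k\ge2$ and $\kappa_{3k}(\Delta)\le1$. Since $|X|\le\|\Delta\|_F^2\le n$, we may assume $k\le n$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $A=\Pi\Delta\Pi$ and $\bar d=\Pi d$. The four terms of

$$
\Delta=A+\bar d\,\mathbf 1^\top/n+\mathbf 1\bar d^\top/n+(\mathbf 1^\top d)\mathbf 1\mathbf 1^\top/n^2
$$

lie in orthogonal subspaces that relabelling preserves. Therefore

$$
X=\langle A,A^\sigma\rangle+\frac2n\sum_i\bar d_i\bar d_{\sigma(i)}+\frac{(\mathbf 1^\top d)^2}{n^2}.
$$

The last term is at most one. The array $\bar d_i\bar d_a/n$ has zero row means, entries bounded by $4$, and $V=\|\bar d\|_2^4/n^3\le1$. By (8), the middle term is $O(k)$ in $\mathcal L^k$.

The entries of $\Delta-A$ are $(d_i+d_j)/n-\mathbf 1^\top d/n^2$, which are bounded by $3/\sqrt n$. For symmetric $M$, the quantity $\|(M^2)_S\|_F^{1/2}$ is the Schatten $4$-norm of the matrix formed by the rows of $M$ in $S$. For $M=\Delta-A$, it is at most the Frobenius norm of these rows, and hence at most $3\sqrt{|S|}\le3(n|S|)^{1/4}$. The triangle inequality now gives, for all $|S|\le3k$,

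$$
A\mathbf 1=0,\qquad\|A\|_F^2\le n,\qquad\|A_S\|_F^2\le16|S|,\qquad\|(A^2)_S\|_F\le16\sqrt{n|S|}.\tag{9}
$$

By Cauchy–Schwarz, every set $S$ with $|S|\le k$ and every injection $b$ on $S$ satisfy

$$
\sum_{i,i'\in S}\big|(A^2)_{ii'}(A^2)_{b_ib_{i'}}\big|\lesssim nk.\tag{10}
$$

Finally $|A_{ii}|\le3/\sqrt n$, so the diagonal contributes at most $9$ to $|\langle A,A^\sigma\rangle|$.

**Decoupling.** Let $I$ be a uniform set of $\lfloor n/2\rfloor$ vertices, independent of $\sigma$, and let $J$ be its complement. For $i\ne j$, the probability that $i\in I$ and $j\in J$ is a constant that is at least $1/4$. By Jensen's inequality, it suffices to prove $\|Z\|_{\mathcal L^k}\lesssim k$ for

$$
Z=\sum_{i\in I}\sum_{j\in J}A_{ij}A_{x_iy_j},\qquad x=\sigma|_I,\quad y=\sigma|_J .
$$

Put $I'=\sigma(I)$ and $J'=\sigma(J)$. Given $I$ and $I'$, the maps $x:I\to I'$ and $y:J\to J'$ are independent uniform bijections. All four sets have at least $n/3$ elements.

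The conditional means below are controlled by

$$
u=A\mathbf 1_I=-A\mathbf 1_J,\qquad u'=A\mathbf 1_{I'}=-A\mathbf 1_{J'},\qquad\Omega=3\|u\|_2\|u'\|_2/n .
$$

Write $I$ as the preimage of a fixed set under a uniform permutation. Each $u_i$ has mean zero because $A\mathbf 1=0$. Lemma 2 and Hoeffding's inequality give $\|u_i\|_{\mathcal L^{4k}}^2\lesssim k(A^2)_{ii}$. Since $u'$ has the same law as $u$,

$$
\|\Omega\|_{\mathcal L^{2k}}\le\frac3n\sum_i\|u_i\|^2_{\mathcal L^{4k}}\lesssim k.\tag{11}
$$

Let $A_j$ denote column $j$ of $A$, and define

$$
F=\sum_{j\in J}A_jA_{y_j}^\top,\qquad z=(F_{ix_i})_{i\in I}.
$$

We measure $F$ in the Frobenius norm and $z$ in $\|\cdot\|_{(k)}$. Given $(I,I',y)$, the variable $Z=\sum_{i\in I}F_{ix_i}$ is a sum along the bijection $x$. Its conditional mean is $|I|^{-1}\sum_{j\in J}u_ju'_{y_j}$, which is at most $\Omega$ in absolute value. Its parameter $V$ is at most $3\|F\|_F^2/n$. Applying Lemma 4 conditionally and using (11), we get

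$$
\|Z\|_{\mathcal L^k}\lesssim k+\sqrt{k/n}\,\|F\|_{\mathcal L^k}+\|z\|_{\mathcal L^{2k}}.\tag{12}
$$

**The variance term.** Condition on $(I,I')$, and apply Lemma 3 to $v_{jb}=A_jA_b^\top$ with $p=k$. The conditional mean of $F$ is $uu'^\top/|J|$, whose norm is at most $\Omega$. Both $V$ and the square of the Rademacher average are at most

$$
|J|^{-1}\sum_{j,b}\|A_j\|_2^2\|A_b\|_2^2\le3n.
$$

Moreover,

$$
\Big\|\sum_{j\in T}A_jA_{b_j}^\top\Big\|_F^2=\sum_{j,j'\in T}(A^2)_{jj'}(A^2)_{b_jb_{j'}},
$$

so $\Lambda^2\lesssim nk$ by (10). Hence $\|F\|_{\mathcal L^k}\lesssim k+\sqrt{nk}\lesssim\sqrt{nk}$.

**The largest terms.** Condition on $(I,I',x)$. Then $z=\sum_{j\in J}v_{jy_j}$ with $v_{jb}=(A_{ij}A_{x_ib})_{i\in I}$. Its conditional mean is $(u_iu'_{x_i}/|J|)_{i\in I}$, whose $\ell_1$ norm is at most $\Omega$. We apply Lemma 3 with $p=2k$ and bound its three terms.

The supremum defining $V$ is attained at a sign vector $\eta$ on a set $S$ with $|S|\le k$. Extending the sums over $j$ and $b$ to all vertices and using (10),

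$$
V\le\frac3n\sum_{j,b}\Big(\sum_{i\in S}\eta_iA_{ij}A_{x_ib}\Big)^2=\frac3n\sum_{i,i'\in S}\eta_i\eta_{i'}(A^2)_{ii'}(A^2)_{x_ix_{i'}}\lesssim k .
$$

Next, let $|S|\le k$, $|T|\le2k$, and let $b$ be injective on $T$. By (9),

$$
\sum_{i\in S,\,j\in T}|A_{ij}A_{x_ib_j}|\le\|A_{S\cup T}\|_F\,\|A_{x(S)\cup b(T)}\|_F\le48k .
$$

Thus $\Lambda\le48k$.

Finally, the square of the Rademacher average is at most

$$
\frac k{|J|}\sum_{j,b}\|v_{jb}\|_2^2\le3k\Xi,\qquad\Xi=\frac1n\sum_{i=1}^n(A^2)_{ii}(A^2)_{\sigma(i)\sigma(i)}.
$$

By (9), $\Xi$ is a sum along $\sigma$ with entries in $[0,256]$ and mean $\|A\|_F^4/n^2\le1$. So (8) gives $\|\Xi\|_{\mathcal L^k}\lesssim k$, and the Rademacher average is $O(k)$ in $\mathcal L^{2k}$.

Together with (11), these bounds give $\|z\|_{\mathcal L^{2k}}\lesssim k$. Substituting the bounds on $F$ and $z$ in (12) gives $\|Z\|_{\mathcal L^k}\lesssim k$. This proves Theorem 5. ∎

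## B Remaining proofs

For a random alternative with likelihood ratio $L$ relative to a null, every test has risk at least $1-\frac12\sqrt{\mathbb E_0L^2-1}$. If $\Delta$ is random and $P,Q=P_0\pm\Delta/2$, then

$$
\mathbb E_0L^2=\mathbb E\prod_e\Big(1+\frac{\Delta_e\Delta_e'}{\rho(2-\rho)}\Big)^{2m},\tag{13}
$$

where $\Delta'$ is an independent copy of $\Delta$.

**Both ends of Theorem 1 occur.** A single edge of weight $\delta$ has $\kappa=\delta^2$. Placing it uniformly, (13) gives $\mathbb E_0L^2\le1+e^{2m\delta^2/\rho}/\binom n2$. Hence $m^*\ge c\rho\log n/\kappa$ for large $n$.

If all off-diagonal entries equal $\delta$, the first term of (1) is of the same order as $\kappa$. Use that form alone, with $\ell_1$ replaced by $\log(2/\beta)$. The proof of Lemma 1 then gives $m^*\le2+C\rho/\kappa$.

**Proof of Theorem 4.** Add to $\phi_1$ the $s$-forms $\|X_S\|_F^2/s^{3/2}$, for all sets $S$ of each size $s\ge2$. Suppose that all forms are below $\tau$ at $\Delta$. Then $\kappa_1(\Delta)<\tau$, and

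$$
\|\Delta_S\|_F^2/|S|<\tau\min\{\sqrt{|S|},\,n/|S|\}\le\tau n^{1/3}.
$$

With (6), this gives $\kappa(\Delta)<\tau n^{1/3}$. Lemma 1 proves the first claim.

For the second, let $s=\lceil n^{2/3}\rceil$ and $\delta^2=a\rho/(m\sqrt s)$, with $0<a\le1$. Put independent uniform signs $\pm\delta$ on the pairs inside a uniform set of $s$ vertices. Since $m\rho\ge1$, every draw is feasible. Every draw also has

$$
\kappa\ge(s-1)\delta^2\ge an^{1/3}\rho/(2m).
$$

If two independent copies of the set share $N$ vertices, then (13) gives

$$
\mathbb E_0L^2\le\mathbb E\cosh(2m\delta^2/\rho)^{\binom N2}\le\mathbb E\exp(a^2N^2/s).
$$

Here $\mathbb EN=s^2/n\le3\sqrt s$, and $\mathbb P(N\ge\mathbb EN+t)\le e^{-2t^2/s}$ by Hoeffding's inequality for sampling without replacement. Thus $\mathbb E_0L^2\to1$ as $a\to0$, uniformly in $n$. Choose $a$ small in terms of $\beta$. ∎

**Proof of Proposition 6.** Directly from (1) and (2), using $\|(\Delta^2)_S\|_F\le\operatorname{tr}(\Delta^2)_S$,

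$$
\kappa(\Delta)\le\max\Big\{\max_i\sum_j\Delta_{ij}^2,\ \|\Delta\mathbf 1\|_2^2/n\Big\}.\tag{14}
$$

Let $\Delta$ attain $w$, so that $\|\Delta\|_F^2\le n$ and $|\Delta_{ij}|\le1$. We construct a pattern $\Delta'$ with $\|\Delta'\|\ge w/8$ and $\kappa(\Delta')\le4$. Then $8\epsilon\Delta'/w\in\mathcal A_\epsilon$, and Theorem 1 gives the lower bound. The upper bound is Corollary 3.

For an edge-symmetric norm, partition the complete graph into matchings of size $\lfloor n/2\rfloor$. Fill them one after another with the entries of $\Delta$, in decreasing order of absolute value. Each squared entry outside the first matching is at most the mean square on the preceding matching. Each row therefore has squared norm at most $1+(n/2)/\lfloor n/2\rfloor\le3$. With independent random signs, $\mathbb E\|\Delta'\mathbf 1\|_2^2\le n$. For some choice of signs, (14) gives $\kappa(\Delta')\le3$, while $\|\Delta'\|=w$.

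For a unitarily invariant norm, let $s_1\ge s_2\ge\cdots$ be the singular values of $\Delta$. Choose a power of two $g$ with $n/4<g\le n/2$. Let $U$ be a $g\times g$ Hadamard matrix with constant first column, scaled to be orthogonal. Put $M=U\operatorname{diag}(0,s_1,\dots,s_{g-1})U^\top$, and let

$$
\Delta'=\begin{pmatrix}0&M\\M&0\end{pmatrix},
$$

padded with zeros. Its rows sum to zero and have squared norm at most $n/g<4$, so $\kappa(\Delta')\le4$. Since $n\le8(g-1)$, the matrix $\Delta$ is a sum of eight matrices whose singular values are dominated by those of $\Delta'$. Hence $w\le8\|\Delta'\|$. ∎

**Proof of Proposition 8.** Three of the eight quantities equal $4e(\Gamma)^2/n^2$, $d_{\max}^2/n$ and $2\mu$. The remaining terms of (1) are bounded by these or by their geometric means, because

$$
\|d\|_2^2\le2e(\Gamma)d_{\max},\qquad e(\Gamma)\le\mu n,\qquad 1\le2\mu.
$$

Repeatedly deleting a vertex of least degree writes $\Gamma=M+M^\top$, where $M$ is nonnegative with row sums at most $2\mu$ and column sums at most $d_{\max}$. Thus $\|\Gamma\|_{\rm op}^2\le8\mu d_{\max}$, and

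$$
\frac{\|(\Gamma^2)_S\|_F^2}{n|S|}\le\frac{\|\Gamma\|_{\rm op}^2\,|S|\,d_{\max}}{n|S|}\le8\mu\,\frac{d_{\max}^2}{n}.
$$

This proves the formula for $\kappa(\Gamma)$. In the one-graph problem,

$$
\mathbb E_0L^2=\mathbb E(1+\chi^2)^{\langle\Gamma,\Gamma^\sigma\rangle/2}\le\sum_{j\ge0}\{eC_0\chi^2\kappa(\Gamma)\}^j\longrightarrow1
$$

by Theorem 5. ∎

**Proof of Proposition 7.** Consider three patterns with entries in $[-1,1]$.

1. Let $\eta$ be a sign vector with $|\mathbf 1^\top\eta|\le1$. The pattern $2(\eta\eta^\top-I)/\sqrt n$ has $\kappa\le4$ by (14). Taking $u=v\propto\eta$ shows that its squared norm is at least $n^{4/r-1}$.
2. The star with $\lceil\sqrt n\rceil$ leaves has $\kappa\lesssim1$ by Proposition 8. Its central row shows that its squared norm is at least $n^{1/r}$.
3. The clique on $\lceil\sqrt n\rceil$ vertices has $\kappa_1\lesssim1$ and squared norm at least $n^{2/r}/4$.

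The first two, with Theorem 1, give the lower bound on $m^*(\mathcal A_\epsilon)$. The first and third give $w^2\gtrsim n^{\lambda(r)}$. By Hölder's inequality, the operator norm is at most the entrywise $L_r$ norm. The square of the latter is at most $n^{\lambda(r)}$ when $\|\Delta\|_F^2\le n$ and $|\Delta_{ij}|\le1$. Hence $w^2\asymp n^{\lambda(r)}$.

For the upper bound, call a Euclidean unit vector *$s$-flat* if it has exactly $s$ nonzero entries, all of equal absolute value. At most $(2n+1)^s\le n^{2s}$ vectors are flat with support size at most $s$. Let $\mathcal Q_s$ contain the forms $(u^\top Xv)^2/s$ and $\|X^\top u\|_2^2/\sqrt{ns}$ for all such $u$ and $v$. These are instances of (5), and $|\mathcal Q_s|\le n^{5s}$.

Suppose that all these forms are below $\tau$ at $\Delta$. For $s$-flat $u$ and $t$-flat $v$ with $s\le t$, we then have

$$
(u^\top\Delta v)^2<\tau\min\{t,\sqrt{ns}\}.
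$$

Let $\|x\|_{r'}\le1$, with ordered absolute values $x_s^*\le s^{-1/r'}$ and $x^*_{n+1}=0$. Then

$$
x=\sum_sa_s\,s^{1/r-1/2}u_s,\qquad a_s=(x_s^*-x_{s+1}^*)s^{1/r'}\ge0,
$$

where $u_s$ is the $s$-flat vector carrying the signs of the $s$ largest entries of $x$. Summation by parts gives $\sum_sa_s\le\sum_s1/s\le1+\log n$. Using this decomposition for both arguments of the bilinear form,

$$
\|\Delta\|_{r'\to r}^2<\tau(1+\log n)^4\max_{s\le t\le n}(st)^{2/r-1}\min\{t,\sqrt{ns}\}.
$$

For $r\le2$, the maximum is at most $n^{4/r-1}$. For $r>2$, bound the minimum by $t^{1-2/r}(ns)^{1/r}$. The expression is then at most $s^{3/r-1}n^{1/r}\le n^{\lambda_{\rm op}(r)}$. Thus some form is at least $\tau$ whenever $\|\Delta\|_{r'\to r}^2\ge\tau(1+\log n)^4n^{\lambda_{\rm op}(r)}$, and Lemma 1 completes the proof. ∎
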